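# Quasi-Betti number estimation on dense high-dimensional Čech complexes is DQC1-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for topological data analysis (TDA), such as the NISQ-TDA algorithm of Akhalwaya et al., are designed for complexes that are dense in simplices and have much of their Laplacian spectrum at or near zero. We ask whether these requirements leave room for an exponential speedup. For every fixed $\gamma>0$, we construct sets of $n$ points in $\mathbb R^n$ whose Čech complex contains at least 90% of all possible simplices of an order $k\ge n^{1-\gamma}$ and has normalized Betti number at least $0.9$. On these complexes, estimating the normalized *quasi-Betti* number, which counts exponentially small eigenvalues as zero, is DQC1-hard at inverse-polynomial precision. A quantum computer solves the problem in polynomial time from the coordinates alone. Conversely, the problem takes classical quasi-polynomial time on all dense complexes whose simplices are recognized by a Boolean circuit of constant depth and polynomial size. This class includes Vietoris–Rips complexes. The hardness result carries no spectral-gap promise. For exact Betti numbers with a gap, we obtain a reduction from the normalized ground-space dimension of gapped frustration-free Hamiltonians with fixed rational local terms.

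## 1 Introduction

Topological data analysis describes a dataset through the holes of a simplicial complex built on it. Holes of order $k$ correspond to the kernel of a Laplacian with up to $\binom n{k+1}$ rows, so direct computation is impractical at high orders. Lloyd et al. (2016) showed that a quantum computer can estimate the relative size of this kernel without writing the matrix down.

Akhalwaya et al. (2024) gave a short-depth version, NISQ-TDA, in which the data enter only through a projector that tests whether a set of points is a simplex. They list three conditions for a large speedup: a dense complex, an inverse-polynomial spectral gap, and a large normalized Betti number. Their projector checks pairs of points, and they suggest other classes of complexes as a route to advantage. The conditions are known to be restrictive (Schmidhuber & Lloyd, 2023; Berry et al., 2024). For clique complexes, the extremal bounds of Kozlov (1997) already make the first and third incompatible beyond logarithmic order; see also Adamaszek (2014) and Beers & Botnan (2025). Skeleta of a simplex meet all three conditions, but their Betti numbers are given by a formula.

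The existing evidence of hardness concerns other settings. Counting low eigenvalues is hard for the one-clean-qubit class DQC1 for general sparse matrices (Gyurik et al., 2022) and general cochain complexes (Cade & Crichigno, 2024). Deciding whether a clique complex has a hole is $\mathrm{QMA}_1$-hard (Crichigno & Kohler, 2022; King & Kohler, 2023; Hayakawa, 2026). Hardness is also known for persistence problems, which involve two complexes (Gyurik et al., 2024; Lowe et al., 2026; Xin, 2026). In particular, Lowe et al. prove DQC1-hardness for a low-energy form of normalized persistence. Nghiem et al. (2026) obtain large normalized invariants by passing to Mayer homology. To our knowledge, none of these works proves DQC1-hardness for a single dense simplicial complex with the usual normalization.

In this paper we construct such instances. They are ordinary, unweighted Čech complexes of points near the vertices of a regular simplex. Their projector compares one sum over pairs of points with a threshold, so it can follow the pairwise schedule of NISQ-TDA. We also prove a lower bound on the kind of test that is needed. If the test is any constant-depth, polynomial-size combination of AND, OR and NOT gates, then the dense problem is classically solvable in quasi-polynomial time.

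## 2 Preliminaries

**Topological data analysis:** Let $\Gamma$ be a simplicial complex on $n$ ordered vertices. Fix $k\ge1$ and put $K=k+1$. Let $S_k$ be the set of simplices with $K$ vertices, and let $\zeta_k=|S_k|/\binom nK$. We call $\Gamma$ *dense* if $\zeta_k\ge1/\mathrm{poly}(n)$. The boundary operator on real chains is
$$\partial\sigma=\sum_{v\in\sigma}[\sigma:v]\,(\sigma-v),\qquad [\sigma:v]=(-1)^{|\{w\in\sigma:\,w<v\}|}.$$
It satisfies $\partial^2=0$ and $\|\partial\|\le\sqrt n$. The Laplacian $\Delta_k$ is $\partial^T\partial+\partial\partial^T$ on the span of $S_k$. We write $\nu_k(\tau)$ for its number of eigenvalues in $[0,\tau]$, so the Betti number is $\beta_k=\nu_k(0)$. The *Čech complex* of a point set at radius $r$ consists of the subsets that fit in a closed ball of radius $r$.

**Quantum TDA:** Betti number estimation (BNE) asks for $\beta_k/|S_k|$ to additive error $\epsilon$. Without a gap promise, one asks instead for a quasi-Betti number (Cade & Crichigno, 2024). We use a version with an exponentially small lower threshold. For a constant $c\in(0,1)$ and parameters $\epsilon,\tau\ge1/\mathrm{poly}(n)$, the problem $\mathrm{QBNE}_c$ is to output $\chi$ with
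$$\frac{\nu_k(2^{-n^c})}{|S_k|}-\epsilon\ \le\ \chi\ \le\ \frac{\nu_k(\tau)}{|S_k|}+\epsilon. \tag{1}$$
If all nonzero eigenvalues exceed $\tau$, this is BNE. With or without a gap, it is what the Chebyshev filter of NISQ-TDA computes (Appendix B.2).

**One clean qubit:** Apply a circuit to $|0\rangle\langle0|\otimes I/2^{m-1}$, and let $p$ be the probability that the first qubit reads $0$. Estimating $p$ to inverse-polynomial additive error is the defining problem of DQC1 (Knill & Laflamme, 1998). A problem is *DQC1-hard* if this task reduces to it in classical polynomial time.

**Circuit systems:** Fix a finite set $\mathcal G$ of rational $8\times8$ matrices of norm at most one, containing $\pm I$. A *gate* is an element of $\mathcal G$ applied to three of $m$ qubits, and a *word* is a nonempty product of gates. A *circuit system* $N$ is a block matrix whose $2^m\times2^m$ blocks are sums of words. Its size $s$ is the sum of $m$, the numbers of block rows and columns, and the lengths of all words.

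For any matrix $N$, let $\nu_N(\tau)$ count the eigenvalues of $N^TN$ in $[0,\tau]$. For two counting functions, we write $f\approx f'$ if there is $P\le\mathrm{poly}(s)$ such that
$$f(\tau)\le f'(P\tau)\quad\text{and}\quad f'(\tau)\le f(P\tau)\qquad(0\le\tau\le1/P).$$
This implies $f(0)=f'(0)$. The relation can be chained a constant number of times.

## 3 Dense Čech complexes

Our construction turns a circuit system into a point cloud. It has three components: (a) an encoding of qubits in a typical set of vertices; (b) a single quadratic inequality that imposes all the equations; and (c) a geometric realization of that inequality.

The first component is the **storage of qubits in a random simplex**. Reserving a few vertices for each qubit would make the valid simplices exponentially rare. We instead give each qubit a long list of cells, each with two halves. The value of the qubit is the half that is occupied in the first nonempty cell, as in von Neumann's (1951) method for unbiasing a coin. Most sets of the right size then encode a basis state. Vertices within a cell also carry a label, which the equations preserve. Labels let the data vertices outnumber all auxiliary vertices without increasing the number of rules.

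The second is the **selection of equations**. Each rule receives selector vertices. Multiplying the indicator of a selector by an affine function of the other vertices switches that rule on. All rules together are therefore described by one quadratic polynomial.

The third is the **realization by points**. For points near a regular simplex, the enclosing radius of a subset is determined to leading order by its cardinality. Ties are broken by a sum over pairs, whose terms we can prescribe.

> **Algorithm 1: From a circuit system to a point cloud**
>
> **Input:** a circuit system $N$. **Output:** points, a radius and an order $k$.
>
> 1. Rewrite $N$ as local equations on pairs and triples of auxiliary vertices (Appendix A.2).
> 2. Express these as equations on subsets of a larger vertex set (A.3).
> 3. Add the selectors and form the quadratic polynomial $q$ (A.4).
> 4. Perturb a regular simplex according to the coefficients of $q$ (A.5).

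**Analyses:** The construction preserves the low spectrum up to a known offset and multiplicity. The proof is in Appendix A.

**Theorem 1.** *Fix $\mathcal G$ and $\gamma\in(0,1)$. From a circuit system $N$ of size $s$ on $m$ qubits, one can compute in time $\mathrm{poly}(s)$ a set of $n$ points in $\mathbb Q^n$, a rational $r^2$, an order $k$ with $n^{1-\gamma}\le k<n/2$, and integers $b_0$, $\mu$ and $|S_k|$, such that the Čech complex at radius $r$ satisfies:*

1. *$\beta_k\ge0.9\binom nK$, and hence $\zeta_k\ge0.9$ and $\beta_k/|S_k|\ge0.9$;*
2. *$\nu_k\approx b_0+\mu\,\nu_N$, and in particular $\beta_k=b_0+\mu\dim\ker N$;*
3. *$\mu\,2^m\ge n^{-4}\binom nK$.*

*The coordinates have polynomially bounded numerators and denominators.*

Our main result follows from a suitable choice of $N$ (Appendices B.1 and B.2).

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c>0$ such that $\mathrm{QBNE}_c$ is DQC1-hard for Čech complexes of $n$ points in $\mathbb Q^n$ with $k\ge n^{1-\gamma}$, $\zeta_k\ge0.9$ and $\beta_k/|S_k|\ge0.9$, at precision $\epsilon=n^{-4}$. On all dense Čech complexes of rational point sets, $\mathrm{QBNE}_c$ is solvable in quantum polynomial time with bounded error.*

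Thus a classical algorithm running in time $2^{n^{o(1)}}$ on these instances would simulate one-clean-qubit circuits of size $T$ in time $2^{T^{o(1)}}$. The quantum algorithm needs no oracle and no supplied state.

Theorem 1 also applies to exact Betti numbers.

**Corollary 1.** *If the nonzero eigenvalues of $N^TN$ are at least $1/\mathrm{poly}(s)$, then those of $\Delta_k$ are at least $1/\mathrm{poly}(s)$. For such systems, estimating $\dim\ker N/2^m$ to inverse-polynomial error reduces to BNE on Čech complexes that meet all three conditions of Akhalwaya et al.*

*Proof.* Let $\tau_0\le1$ be a lower bound on the nonzero eigenvalues of $N^TN$. For $\tau<\tau_0/P$, we have $\nu_k(\tau)\le b_0+\mu\nu_N(0)=\beta_k$. By item 3, error $\epsilon$ in BNE gives error at most $n^4\epsilon$ in $\dim\ker N/2^m$. ∎

For example, stacking gates $G_1,G_2,\dots$ in one block column covers the zero-energy space of any gapped Hamiltonian $\sum_iG_i^TG_i$. We do not prove that this gapped problem is DQC1-hard.

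## 4 Limits of constant-depth simplex tests

The test in NISQ-TDA is an AND of conditions on pairs. We now allow any test of constant Boolean depth, with unbounded fan-in and with the data hard-wired. Define $\lambda$ in either of two ways:

- $\lambda=C_d(\log s)^d$ if membership in $\Gamma$ is decided by an AND/OR circuit over literals, of depth $d+1$ and size $s\ge n$. Here $C_d$ depends only on $d$.
- $\lambda=5w$ if every minimal non-simplex has at most $w$ vertices.

**Theorem 3.** *Let $n\ge5$, $2\le K<n$ and $\kappa=\min(K,n-K)$. For every integer $1\le t\le\kappa$,*
$$\nu_k\big(n^{-2\cdot4^t}\big)\le(n+1)^3\Big(\frac{\lambda t}{2\kappa}\Big)^t\binom nK. \tag{2}$$
*Consequently:*

1. *$\zeta_k\cdot\beta_k/|S_k|\le(n+1)^3\,2^{-\lfloor\kappa/\lambda\rfloor}$;*
2. *for every fixed $c$, $\mathrm{QBNE}_c$ on dense complexes of this kind is solvable classically with $n^{O(\lambda\log n)}$ operations and membership tests.*

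The proof is in Appendix B.3. For polynomial size and constant depth, $\lambda$ is polylogarithmic. This covers Vietoris–Rips complexes and complexes with polynomially many facets, such as Dowker complexes. It also covers polynomial-size unions and intersections of these.

The cost of NISQ-TDA grows with $1/(\epsilon^2\zeta_k)$. By item 1, choosing $\epsilon$ below the normalized Betti number costs at least $2^{\kappa/\lambda}/\mathrm{poly}(n)$.

The theorem also explains the ambient dimension of our example. By Helly's theorem, a Čech complex in $\mathbb R^D$ has $w\le D+1$. Item 1 of Theorem 1 therefore requires $D=\Omega(k/\log n)$, so $D=n$ is optimal up to a factor $O(n^\gamma\log n)$.

## 5 Conclusions

For quasi-Betti numbers of dense complexes, the possible speedup depends on the simplex test. Constant-depth Boolean tests of polynomial size permit at most a quasi-polynomial speedup. One threshold on a sum over pairs, as found in high-dimensional Čech complexes, already gives a DQC1-hard problem. Our instances are engineered and need inverse-polynomial precision, and we make no claim about noise. Two questions remain: whether exact BNE with a gap is DQC1-hard, and whether the order can be raised to $k=\Theta(n)$.

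## A Construction details

This appendix proves Theorem 1. We identify a list of homogeneous linear equations with its coefficient matrix. Every matrix in the construction has norm at most $\mathrm{poly}(s)$.

### A.1 Eliminating unknowns

**Lemma 1.** *Let $N'=\begin{pmatrix}D_1&D_2\\E_1&E_2\end{pmatrix}$ with $D_2$ invertible, and suppose $\|N'\|,\|D_2^{-1}\|\le Q$, where $1\le Q\le\mathrm{poly}(s)$. Then $N=E_1-E_2D_2^{-1}D_1$ satisfies $\nu_{N'}\approx\nu_N$.*

We call the first block row the *defining equations*. Solving them and substituting in the other equations gives $N$.

*Proof.* The number $\nu_N(\tau)$ is the largest dimension of a subspace on which $\|Nu\|\le\sqrt\tau\|u\|$. Put $X=-D_2^{-1}D_1$. Since $N'(u,Xu)=(0,Nu)$, we have $\nu_N(\tau)\le\nu_{N'}(\tau)$.

Conversely, let $e=\|N'(u,w)\|$. Then $\|w-Xu\|\le Qe$ and $\|Nu\|\le2Q^2e$. Suppose $e\le\sqrt\tau\|(u,w)\|$ with $\sqrt\tau\le1/(2Q)$. From $\|(u,w)\|\le2Q^2\|u\|+Qe$ we get $\|(u,w)\|\le4Q^2\|u\|$. On a subspace of such vectors, projection to $u$ is injective and $\|Nu\|\le8Q^4\sqrt\tau\|u\|$. Hence $\nu_{N'}(\tau)\le\nu_N(64Q^8\tau)$. ∎

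### A.2 Local equations

**Elementary systems.** An elementary system has polynomially many unknown functions $z:\{0,1\}^m\to\mathbb R$ and polynomially many rules of two kinds.

- **(A)** For a qubit $i$ and a bit $b$, a signed sum of one, two or three distinct unknowns vanishes at every $x$ with $x_i=b$.
- **(B)** For a qubit $i$ and an unknown $z$, we have $z(x)-z(x\oplus e_i)=0$ at every $x$ with $x_i=0$.

Two rules of kind (A) impose an equation at all $x$. Each of the following can be defined by a square invertible system in new unknowns:

- $z'=0$, $z'=\pm z$ or $z'=\pm z_1\pm z_2$, directly;
- $z'=|b\rangle\langle b|_i\,z$, by $z'=z$ where $x_i=b$ and $z'=0$ elsewhere;
- $z'=(|0\rangle+|1\rangle)\langle b|_i\,z$, by $z'=z$ where $x_i=b$, together with rule (B) for $z'$;
- $z'=z/d$ for a fixed integer $d\ge1$, by $w_1=z'$, $w_{j+1}=w_j+z'$ for $j<d$, and $w_d=z$.

A gate $G$ is $1/d$ times an integer combination of products of operators $|b'\rangle\langle b|_i$. So $O(1)$ such definitions produce $z'=Gz$. Starting from one unknown per block column of $N$, we evaluate every word, add the words in each block row, and require each total to vanish. Call the result $N_1$.

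To bound $D_2^{-1}$, set the original unknowns to zero and give the defining equations a right-hand side $e$. Each gate then outputs $Gz+O(\|e\|)$, and its internal unknowns have norm $O(\|z\|+\|e\|)$. Since $\|G\|\le1$, every unknown has norm $O(s^2)\|e\|$. Lemma 1 gives $\nu_{N_1}\approx\nu_N$.

**Triangle systems.** We next put the rules of kind (A) in simplicial form, in the spirit of Ding et al. (2022). A triangle system has an ordered set $W$, a family $\mathcal P$ of pairs in $W$, and one unknown function $\phi(u,v)=-\phi(v,u)$ for each pair in $\mathcal P$. For other pairs, $\phi(u,v)$ means zero. Rules of kind (B) are as before. Every rule of kind (A) belongs to a triple in $W$ and reads
$$\phi(u,v)+\phi(v,w)+\phi(w,u)=0\qquad\text{where }x_i=b.$$

Give each unknown of $N_1$ its own pair of new vertices, and keep its rules of kind (B). For each rule of kind (A), create vertices $w_1,w_2,w_3$, indexed modulo 3. Write the $j$th signed term of the rule as $\phi(u,v)$, absorbing the sign in the order of $u$ and $v$. Add $\{w_j,v\}$ and $\{w_j,w_{j+1}\}$ to $\mathcal P$, and impose the triples $\{u,v,w_j\}$ and $\{v,w_j,w_{j+1}\}$ at all $x$.

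Distinct terms have disjoint pairs, so $\{u,w_j\}$ and $\{v,w_{j+1}\}$ are not in $\mathcal P$. The two triples therefore define
$$\phi(w_j,w_{j+1})=\phi(w_j,v)=\phi(u,v).$$
Imposing the triple $\{w_1,w_2,w_3\}$ where $x_i=b$ now reproduces the rule. By Lemma 1, the resulting system $N_2$ satisfies $\nu_{N_2}\approx\nu_{N_1}$.

### A.3 Storing qubits in a random simplex

Put $g=1000m^3$. The *data vertices* are the tuples
$$(i,j,b,l)\in[m]\times[g]\times\{0,1\}\times[L].$$
Fixing $i$ gives a *group*, fixing $(i,j)$ a *cell*, and fixing $(i,j,b)$ a *half-cell*. We call $l$ the *label*. Let $Y$ consist of $W$, then the data vertices in lexicographic order, then some *idle* vertices. We choose $L$, $K$ and the number of idle vertices in A.6.

Two data vertices *clash* if they lie in the same cell and have different labels. A set is *clean* if it contains no clashing pair. A *site* is a half-cell or a vertex of $W$. A clean set has at most one vertex in each site.

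A *pattern* $a$ requires certain sites to be occupied and certain others to be empty. For clean $y\subseteq Y$, let $f_a(y)$ be the number of requirements that $y$ violates. Then $f_a$ is given by an affine integer function of the indicator vector of $y$, and $y$ *matches* $a$ exactly when $f_a(y)=0$.

A clean set $y$ is *legal* if $y\cap W\in\mathcal P$, it has at most one vertex in each cell, and it meets every group. We use two families of patterns.

The family $A_0$ has one pattern for each of the following events:

- three given vertices of $W$ are occupied;
- $y\cap W$ is a given set of size at most two that is not in $\mathcal P$;
- both halves of a given cell are occupied;
- a given group is empty.

A clean set is illegal exactly when it matches a pattern in $A_0$.

The family $A_1$ has one pattern for each rule of $N_2$ and each $j\in[g]$. If the rule concerns qubit $i$, the pattern requires the cells $(i,1),\dots,(i,j-1)$ to be empty. In addition:

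- for kind (A), it requires $y\cap W$ to be the rule's triple, half-cell $(i,j,b)$ to be occupied, and $(i,j,1-b)$ to be empty;
- for kind (B), it requires $y\cap W$ to be the rule's pair, and both halves of cell $(i,j)$ to be occupied.

Every set matching a pattern in $A_1$ is illegal. The size of $A=A_0\sqcup A_1$ is polynomial in $s$ and does not depend on $L$ or $K$.

Define a system $N_3$ with an unknown $\phi(y)$ for each legal $y$ of size $K-2$, and put $\phi=0$ on illegal sets. For each $a\in A_1$ and each clean $y'$ of size $K-1$ matching $a$, it has the equation
$$\sum_{v\in y'}[y':v]\,\phi(y'-v)=0. \tag{3}$$

Call a set *typical* if it consists of data and idle vertices, has at most one vertex in each cell, and meets every group. Define $\mu$ so that there are $\mu2^m$ typical sets of size $K-4$.

**Lemma 2.** *$\nu_{N_3}=\mu\,\nu_{N_2}$.*

*Proof.* A typical set encodes $x\in\{0,1\}^m$, where $x_i$ is the occupied half of the first nonempty cell of group $i$. Moving that vertex to the other half, with the same label, flips $x_i$. These moves partition the typical $(K-4)$-sets into $\mu$ *sectors* of size $2^m$. A legal $(K-2)$-set is specified by a sector, a string $x$ and a pair in $\mathcal P$.

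Consider (3) for a pattern of kind (A). A nonzero term must delete a vertex of the triple, and $y'\setminus W$ must be typical. Since $W$ comes first in the order, the three signs are $+,-,+$. This is the triangle equation at one string $x$ with $x_i=b$, in one sector.

For kind (B), a nonzero term must delete one of the two vertices in cell $(i,j)$. They have the same label, and either both deletions are legal or neither is. They are consecutive in $y'$, so their signs are opposite. This is the equation of kind (B) at one pair $x,x\oplus e_i$, in one sector.

The sector determines the first nonempty cell of each group, so each equation of $N_2$ occurs exactly once in each sector. Up to zero rows and signs of rows, $N_3$ is a direct sum of $\mu$ copies of $N_2$. ∎

### A.4 Selecting the equations

The full vertex set is $V=\{o,*\}\sqcup A\sqcup Y$, in this order, and $n=|V|$. We now also declare any two vertices of $A$ to clash. Let $\xi_v$ indicate whether $v\in\sigma$, put $\Lambda=n+1$, and define
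$$\begin{aligned}q(\sigma)={}&\xi_*+\sum_{a\in A_1}\xi_a\big(f_a-\Lambda\xi_*\big)+\sum_{a\in A_0}\xi_a\big(f_a-\Lambda+(\Lambda-1)\xi_*-\Lambda\xi_o\big)\\&+\Lambda'\sum_{\{v,w\}\text{ clashing}}\xi_v\xi_w .\end{aligned}$$
Here $\Lambda'$ is one more than the sum of the absolute values of the coefficients in the first line. Thus $q$ is quadratic, with polynomially bounded integer coefficients.

Let $\Gamma$ consist of all sets of size less than $K$ and the $K$-sets with $q\le0$. A $K$-set that is not clean has $q>0$. For a clean $K$-set $\sigma$, write $y=\sigma\cap Y$. Since $0\le f_a(y)\le n$, membership is as follows.

| $\sigma\setminus(Y\cup\{o\})$ | $o\notin\sigma$ | $o\in\sigma$ |
|---|---|---|
| $\emptyset$ | always | always |
| $\{*\}$ | never | never |
| $\{a\}$, $a\in A_1$ | iff $y$ matches $a$ | iff $y$ matches $a$ |
| $\{*,a\}$, $a\in A_1$ | always | always |
| $\{a\}$, $a\in A_0$ | always | always |
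| $\{*,a\}$, $a\in A_0$ | iff $y$ matches $a$ | always |

Let $\mathcal C$ be the set of simplices in $S_k$ that avoid $o$. Let $\mathcal R$ be the set of clean $(K-1)$-sets $\omega$ that avoid $o$ and satisfy $\omega\cup\{o\}\notin\Gamma$. Put $b_0=|\mathcal C|-|\mathcal R|$.

**Lemma 3.** *$\nu_k\approx b_0+\nu_{N_3}$.*

*Proof.* There are no simplices above order $k$, so $\Delta_k=\partial^T\partial$. Write $\partial\psi=\alpha+o\wedge\alpha'$, where $\alpha$ and $\alpha'$ avoid $o$. The identity $\partial^2=0$ gives $\alpha'=-\partial\alpha$. Hence $\|\alpha\|^2\le\|\partial\psi\|^2\le(n+1)\|\alpha\|^2$, and we may delete all rows containing $o$.

Each column $\omega\cup\{o\}$ now has a single entry, a $1$ in row $\omega$. Eliminate these columns by Lemma 1, with $D_2=I$. Of the remaining rows, those that are not clean are zero. We are left with the submatrix $M$ of $\partial$ with rows $\mathcal R$ and columns $\mathcal C$. As $M$ and $M^T$ have the same nonzero singular values,
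$$\nu_k\approx\nu_M=b_0+\nu_{M^T}.$$

By the last column of the table, $\mathcal R$ consists of the sets $\{*\}\cup y$, and the sets $\{a\}\cup y$ with $a\in A_1$ and $y$ not matching $a$. Here $y\subseteq Y$ is clean of size $K-2$. Call the corresponding unknowns of $M^T$ respectively $\phi(y)$ and $\phi_a(y)$, and put $\phi_a(y)=0$ when $y$ matches $a$. By the middle column, the nonzero equations of $M^T$ are, up to sign:

1. $\phi_a(y)-\phi(y)=0$, from $\{*,a\}\cup y$ with $a\in A_1$;
2. $\phi(y)=0$, from $\{*,a\}\cup y$ with $a\in A_0$ and $y$ matching $a$;
3. $\sum_{v\in y'}[y':v]\phi_a(y'-v)=0$, from $\{a\}\cup y'$ with $a\in A_1$ and $y'$ matching $a$.

As defining equations, take one equation of type 2 for each illegal $y$, and all equations of type 1 in which $y$ does not match $a$. They form a triangular system whose inverse has norm at most $1+|A|$.

Their solution has $\phi=0$ on illegal sets. It also has $\phi_a=\phi$ everywhere, because sets matching $a$ are illegal. After substitution, the other equations of types 1 and 2 vanish, and those of type 3 become (3). Lemma 1 gives $\nu_{M^T}\approx\nu_{N_3}$. ∎

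### A.5 Realization by points

**Lemma 4.** *Let $q=c_0+\sum_vc_v\xi_v+\sum_{v<w}c_{vw}\xi_v\xi_w$ have integer coefficients bounded by $\mathrm{poly}(n)$, and let $2\le K\le n$. The complex consisting of all sets of size less than $K$ and the $K$-sets with $q\le0$ is a Čech complex of $n$ points in $\mathbb Q^n$. The points and the squared radius are computable in polynomial time, with polynomially bounded numerators and denominators.*

*Proof.* Define a symmetric matrix $\Theta$ with zero diagonal by
$$\Theta_{vw}=2c_0+K(c_v+c_w)+K(K-1)c_{vw}.$$
On $K$-sets, the integer $\Theta(\sigma)=\sum_{\{v,w\}\subseteq\sigma}\Theta_{vw}$ equals $K(K-1)q(\sigma)$. Put
$$Q=1+\sum_{v,w}|\Theta_{vw}|,\qquad\eta=\frac1{10K^2Q^2},\qquad p_v=e_v-\eta\Theta e_v,\qquad r^2=1-\frac1K+\frac{2\eta}{K^2}.$$

By minimax duality, the squared radius $\mathrm{rad}(\sigma)^2$ of the smallest ball containing $\{p_v:v\in\sigma\}$ is the maximum of $\sum_vu_v\|p_v\|^2-\|\sum_vu_vp_v\|^2$ over probability vectors $u$ supported on $\sigma$. This expression equals
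$$1-\|u\|^2+2\eta\,u^T\Theta u+\eta^2\Big(\sum_vu_v\|\Theta e_v\|^2-\|\Theta u\|^2\Big).$$
The bracket is a variance and lies in $[0,Q^2]$.

Let $j=|\sigma|$, let $\bar u$ be uniform on $\sigma$, and write $u=\bar u+z$. Then $\|u\|^2=1/j+\|z\|^2$ and $|u^T\Theta u-\bar u^T\Theta\bar u|\le2Q\|z\|$. Since $4\eta Q\|z\|-\|z\|^2\le4\eta^2Q^2$, we obtain
$$0\le\mathrm{rad}(\sigma)^2-\Big(1-\frac1j+\frac{4\eta\,\Theta(\sigma)}{j^2}\Big)\le5\eta^2Q^2=\frac{\eta}{2K^2}.$$

For $j=K$, integrality shows that $\mathrm{rad}(\sigma)\le r$ exactly when $\Theta(\sigma)\le0$. For $j\ne K$, we have $|1/j-1/K|\ge1/(2K^2)$. On the other hand, $|4\eta\Theta(\sigma)/j^2|\le2\eta Q\le1/(5K^2)$ and $2\eta/K^2\le1/(5K^2)$. So all smaller sets are simplices and no larger set is. ∎

### A.6 Density and proof of Theorem 1

Let $n_0=2+|A|+|W|$, and choose
$$L=n_0,\qquad\rho=200m^2n_0,\qquad K=\rho^{\lceil2/\gamma\rceil},\qquad n=\rho K.$$
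There are $n_0(1+2000m^4)\le\rho^2\le n$ non-idle vertices, and idle vertices make up the rest. We have $n\le\mathrm{poly}(s)$ and $n^{1-\gamma}\le K/\rho\le k<n/2$.

Take a uniformly random subset of $V$ of size $K$ or $K-4$. It can fail to be typical in three ways.

- It contains one of the $n_0$ auxiliary vertices, with probability at most $n_0/\rho\le1/200$.
- It contains two vertices of one cell, with probability at most $mg\cdot2L^2/\rho^2=1/20$.
- It misses a group, with probability at most $m(1-2gL/n)^{K/2}\le me^{-5m}<1/100$.

It is therefore typical with probability at least $0.9$.

Every typical $K$-set is a zero column of $M$, so $\beta_k=\dim\ker M\ge0.9\binom nK$. This is item 1. Item 3 follows from $\mu2^m\ge0.9\binom n{K-4}\ge n^{-4}\binom nK$. Item 2 follows from A.2 and Lemmas 2 and 3. Lemma 4 supplies the points.

It remains to compute the integers. If there are $n_1$ idle vertices, then $\mu2^m$ is the coefficient of $z^{K-4}$ in $((1+2Lz)^g-1)^m(1+z)^{n_1}$. The number of clean subsets of $Y$ of a given size that match a given pattern is likewise a coefficient of an explicit product. That product has one factor for each cell and one for each other vertex of $Y$. By the table, $|S_k|$, $|\mathcal C|$ and $|\mathcal R|$ are sums and differences of polynomially many such numbers. ∎

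## B Theoretical analyses

### B.1 Hardness

We prove the first claim of Theorem 2. Recovering a trace from eigenvalue counts follows Gyurik et al. (2022). To make the relevant eigenvalues exponentially small, we use the familiar end state of a bidiagonal chain, as in the Su–Schrieffer–Heeger model.

By the Solovay–Kitaev theorem, we may assume that the DQC1 circuit uses CNOT and a fixed inverse-closed universal set of one-qubit gates with entries in $\mathbb Q(i)$. Represent complex numbers by real $2\times2$ matrices, using one more maximally mixed qubit. This preserves the acceptance probability and gives a circuit $U$ of rational orthogonal gates on $m\ge3$ qubits. With $\Pi=|0\rangle\langle0|$ on the first qubit,
$$p=2\operatorname{tr}H/2^m,\qquad H=\Pi U^T\Pi U\Pi,\qquad0\preceq H\preceq I.$$
The matrix $H$ is a word over a fixed set $\mathcal G$.

Let $4/J$ be the desired error. Put $T=J+m+|U|$ and $\ell=JT$. Let $N$ have unknowns $z_{j,t}\in\mathbb R^{2^m}$ for $j\in[J]$ and $t\in[\ell]$, with equations
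$$JHz_{j,t}-jz_{j,t+1}=0,\qquad\text{where }z_{j,\ell+1}=0.$$
This is a circuit system of size $\mathrm{poly}(T)$.

**Lemma 5.** *If $J^2e^{-2T}\le\tau<\ell^{-2}$, then $\big|\nu_N(\tau)/2^m-J(1-p/2)\big|\le1$.*

*Proof.* Diagonalize $H$. For each eigenvalue $\alpha\in[0,J]$ of $JH$ and each $j$, we obtain the $\ell\times\ell$ block $\alpha I-j\Sigma$, where $\Sigma$ is the nilpotent shift.

- If $\alpha\ge j$, its inverse $\sum_{t<\ell}j^t\Sigma^t/\alpha^{t+1}$ has norm at most $\ell$. The block contributes nothing to $\nu_N(\tau)$.
- If $\alpha<j$, consider the hyperplane $z_1=0$ and let $e=(\alpha I-j\Sigma)z$. The recursion $z_{t+1}=(\alpha z_t-e_t)/j$ gives $\|z\|\le\ell\|e\|$. The block contributes at most one.
- If $\alpha\le j-1$, the vector $z_t=(\alpha/j)^{t-1}$ has norm at least one, and its image has norm $j(\alpha/j)^\ell\le Je^{-T}$. The block contributes at least one.

The total contribution of $\alpha$ is therefore within one of $J-\alpha$. The average of $\alpha$ is $Jp/2$. ∎

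Apply Theorem 1 to $N$. The construction has $n\ge T$, and $n,P\le T^C$ for some constant $C>1$. Take $c=1/C$, $\tau=1/(2P\ell^2)$ and $\epsilon=n^{-4}$. Then
$$\nu_k(2^{-n^c})\ge b_0+\mu\,\nu_N(2^{-T}/P),\qquad\nu_k(\tau)\le b_0+\mu\,\nu_N\big(1/(2\ell^2)\big).$$
For large $T$, both arguments of $\nu_N$ lie in the range of Lemma 5. Also $\epsilon|S_k|\le\mu2^m$. Every answer $\chi$ to (1) thus satisfies
$$\Big|\frac{\chi|S_k|-b_0}{\mu2^m}-J\Big(1-\frac p2\Big)\Big|\le2.$$
This determines $p$ to within $4/J$ from a single instance. ∎

### B.2 Complexity analysis

We prove the second claim of Theorem 2. Membership in a Čech complex is decided by the convex quadratic program in the proof of Lemma 4. Such programs are exactly solvable in polynomial time (Kozlov et al., 1979). Hence the projector $P_\Gamma$ has a polynomial-size reversible test. The circuits of Akhalwaya et al. then block-encode $\Delta_k/n$ and its Chebyshev polynomials.

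For $\delta=\tau/n$, their filter is
$$F(x)=\frac{T_d\big((1-x)/(1-\delta)\big)}{T_d\big(1/(1-\delta)\big)},\qquad d=O\big(\log(1/\epsilon)/\sqrt\delta\big).$$
It has $F(0)=1$, takes values in $[0,1]$ on $[0,\delta]$, and satisfies $|F|\le\epsilon/2$ on $[\delta,1]$. Markov's inequality for polynomials gives $|F'|\le2d^2$ on $[0,1]$. So $F\ge1-\epsilon/2$ on $[0,2^{-n^c}]$ for large $n$.

It follows that $\operatorname{tr}F(\Delta_k/n)/|S_k|$ satisfies (1) with $\epsilon/2$ in place of $\epsilon$. Polynomially many Hadamard tests on uniformly random $k$-simplices estimate this trace to error $\epsilon/2$. Each simplex is obtained from $1/\zeta_k$ random $K$-sets in expectation. ∎

**Remark.** For our instances, the test only needs $|\sigma|$ and $\Theta(\sigma)$. The round-robin schedule of NISQ-TDA visits all pairs in $O(n)$ rounds. Replace each flag qubit by a counter of $O(\log n)$ qubits, and each Toffoli gate by a doubly controlled addition of $\Theta_{vw}$. Then sum the counters, compare and uncompute. This implements the test in depth $O(n\log n)$ on $O(n\log n)$ qubits.

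### B.3 Proof of Theorem 3

We use the switching lemma in the following form. Let $R_\theta$ leave each variable free with probability $\theta$ and otherwise set it to a uniform bit, independently. Let $\mathrm{DT}$ denote decision-tree depth. For both classes in Section 4,
$$\Pr\big[\mathrm{DT}(f|_{R_\theta})\ge t\big]\le(\theta\lambda)^t. \tag{4}$$
For CNFs of width $w$, this is due to Håstad (1986). For constant-depth circuits, it is Rossman's (2019) formulation of Håstad (2014); see also Harsha et al. (2023, Theorem 1.1). Both classes are closed under fixing variables.

Decision trees are known to bound homology (Kahn et al., 1984; Forman, 2000). Lemma 7 extends this to small nonzero eigenvalues.

For a set $F$ of $t$ vertices and $x\subseteq V\setminus F$, let $\Gamma_x=\{y\subseteq F:x\cup y\in\Gamma\}$. Call $x$ *bad* if the membership function of $\Gamma_x$ has decision-tree depth $t$. Let $B_j$ be the number of $j$-sets $\sigma\subseteq V$ for which $\sigma\setminus F$ is bad.

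**Lemma 6.** *For some $F$, the sum $B_K+B_{K-1}$ is at most the right side of (2).*

*Proof.* Put $p=K/n$ and $u=t/n$. Leave each variable free with probability $u$, and otherwise set it to $1$ with probability $p$.

This restriction can be generated in two stages. First keep each variable with probability $u'=u+2(1-u)\kappa/n$, and fix the others to the more likely bit. Then apply $R_\theta$ with $\theta=u/u'$. Since $u'\ge2\kappa/n$, we have $\theta\le t/(2\kappa)$. By (4), the resulting depth is at least $t$ with probability at most $(\lambda t/2\kappa)^t$.

Exactly $t$ variables are free with probability at least $1/(n+1)$, since $t$ is the mode of their number. Conditioning on this event and averaging gives an $F$ for which a $p$-biased $x$ is bad with probability at most $(n+1)(\lambda t/2\kappa)^t$. That probability is at least
$$\Big(B_K+\frac{1-p}{p}B_{K-1}\Big)p^K(1-p)^{n-K}.$$
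Finally, $(1-p)/p\ge1/n$ and $\binom nKp^K(1-p)^{n-K}\ge1/(n+1)$. ∎

**Lemma 7.** *For every $F$ of size $t\ge1$, we have $\nu_k(n^{-2\cdot4^t})\le B_K+B_{K-1}$.*

*Proof.* We use augmented chains, which include the empty simplex. If $x$ is not bad, the chain complex of $\Gamma_x$ is acyclic. Indeed, each query of a decision tree splits it into a subcomplex and a quotient. At every leaf some variable remains unqueried, so the piece there is zero or the chain complex of a full simplex on a nonempty set. Both are acyclic.

Order $F$ first, so the chains of $\Gamma$ are the direct sum over $x$ of the chains of $\Gamma_x$. Write $\partial=\partial'+\partial''$, where $\partial'$ deletes vertices of $F$ and $\partial''$ deletes the others. Both have norm at most $\sqrt n$. Let $h=\bigoplus_xh_x$ be the pseudoinverse of $\partial'$. Then
$$\partial'h+h\partial'=I-\pi,$$
where $\pi$ projects onto the harmonic chains of the complexes $\Gamma_x$. On chains with $j$ vertices, $\pi$ has rank at most $B_j$.

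Each block of $\partial'$ is an integer matrix of size at most $2^t$. The product of its nonzero singular values is at least one, so $\|h\|\le n^{2^{t-1}}$.

Put $E=\partial''h+h\partial''$. It preserves the number of vertices, and $\|E\|\le n^{2^t}$. Since $h$ adds one vertex of $F$, its two terms have opposite signs:
$$E(y\wedge x)=\sum_{v\in x}\pm\big((h_{x-v}-h_x)y\big)\wedge(x-v).$$
A term can be nonzero only if $\Gamma_{x-v}$ strictly contains $\Gamma_x$. A nonempty $\Gamma_x$ has between $1$ and $2^t$ simplices, so $E^{2^t}=0$. Thus $R=(I+E)^{-1}$ is a finite geometric series, and
$$\|hR\|\le n^{2^{t-1}}\cdot2n^{4^t-2^t}\le2n^{4^t-1}.$$

The operator $\partial h+h\partial=I+E-\pi$ commutes with $\partial$. Therefore $\partial R-R\partial=R(\pi\partial-\partial\pi)R$. Substituting in $I=(\partial h+h\partial+\pi)R$ gives
$$I=\partial(hR)+(hR)\partial+Z,\qquad Z=(I-hR\partial)\pi R+hR\pi\partial R.$$
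On chains with $K$ vertices, $Z$ has rank at most $B_K+B_{K-1}$.

If the lemma failed, some unit vector $\psi$ in the span of the eigenvectors with eigenvalue at most $n^{-2\cdot4^t}$ would satisfy $Z\psi=0$. Both $\|\partial\psi\|$ and $\|\partial^T\psi\|$ would be at most $n^{-4^t}$. Then
$$1=\langle\partial^T\psi,hR\psi\rangle+\langle\psi,hR\partial\psi\rangle\le2n^{-4^t}\|hR\|\le4/n<1,$$
a contradiction. ∎

Lemmas 6 and 7 prove (2). Item 1 is trivial if $\kappa<\lambda$, and otherwise follows by taking $t=\lfloor\kappa/\lambda\rfloor$.

For item 2, take $t=\lfloor(c/3)\log_2n\rfloor$, so that $n^{-2\cdot4^t}\ge2^{-n^c}$ for large $n$. Suppose $\kappa\ge C\lambda\log_2n$. Then (2) gives
$$\nu_k(2^{-n^c})/|S_k|\le(n+1)^3C^{-t}/\zeta_k.$$
Since $\epsilon\zeta_k\ge1/\mathrm{poly}(n)$, a large enough constant $C$ makes this at most $\epsilon$, and $\chi=0$ is a valid answer.

Otherwise $|S_k|\le n^\kappa=n^{O(\lambda\log n)}$. We then write down the integer matrix $\Delta_k$ and count its eigenvalues in $[0,\tau]$ exactly, in time polynomial in its size. ∎
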